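# COMPARING THE MINIMAL RESIDUAL NORMS FOR TWO MATRICES IN KRYLOV METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual norms produced by GMRES or MINRES in exact arithmetic are compared for two non-singular matrices $A$ and $B$. Both systems have the same right-hand side, which ranges over all complex vectors.

For commuting normal matrices, the supremum of the quotient of the two residual norms in iteration $i$ is determined exactly. It is the largest quotient of two corresponding products of $i$ relative eigenvalue separations. In particular, when $A$ is normal, $B$ is never slower than $A$ if and only if $B$ is a function of $A$ that increases no relative eigenvalue separation. For commuting diagonalizable matrices the same expression is correct to within the condition number of a common eigenvector matrix.

For arbitrary non-singular matrices it is shown that the first iteration decides the comparison. If the first residual norm for $B$ is always at most $C$ times that for $A$, then $B$ is a polynomial in $A$ and the factor in iteration $i$ is at most $C^i$. Applications include the exact worst-case cost of indefiniteness for Hermitian matrices with distinct singular values, and the exact threshold up to which reducing the non-normality of a scaled Jordan block cannot slow convergence.

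**Key words.** GMRES, MINRES, comparison theorem, relative eigenvalue separation, Vandermonde matrix, departure from normality, determinantal measure

**AMS subject classification.** 15A15, 15A60, 41A10, 65F10.

## 1. Introduction.

We consider two linear systems $Ax=b$ and $By=b$ with the same right-hand side, and solve each by a Krylov method that minimizes the two-norm of the residual, such as GMRES [15] or MINRES [14]. We ask by what factor the residual norm for $B$ can exceed the one for $A$ in iteration $i$, and when it does not exceed it for any $b$.

The question is prompted by the work of Ipsen [7, 8]. She shows that for a normal matrix the minimal residual norm in iteration $i$ agrees with a weighted product of $i$ relative eigenvalue separations $|\lambda_l-\lambda_j|/|\lambda_l|$, up to factors that depend on $i$ and on the number of eigenvalues. She conjectures that indefinite matrices can be slower than definite ones because their relative separations are larger [7, §5.3]. For a scaled Jordan block and one right-hand side she shows that the residual norm grows with the departure from normality [7, §3]. These observations compare two matrices. But estimating each residual norm separately leaves a gap, and so cannot decide in general which of the two is smaller.

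Later work has refined the analysis of a single matrix. Exact expressions for the residual norm as a quotient of sums of determinants are derived in [1, 13], and the worst right-hand side for a normal matrix is studied in [11]. As for two matrices, those with equal residual norms for one fixed right-hand side are described in [5, 6], additive bounds for perturbed matrices are given in [17], and it follows from [3] that a positive shift of a positive real matrix cannot increase the residual norm. To our knowledge, neither the best multiplicative constant nor a necessary and sufficient condition for one matrix to be faster has been given.

We find that the quotient of two residual norms is simpler than either norm. For commuting normal matrices its extreme values are given by Ipsen's products with no additional factor. The proof combines the determinantal expressions of [1, 13] with a theorem of Lyons on determinantal probability measures of nested subspaces [12, §6]. Such nested measures were recently used in [16] to find row orderings with small growth in Gaussian elimination.

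### 1.1. Overview.

In §2 we show, for arbitrary non-singular matrices, that a comparison valid for all right-hand sides in the first iteration extends to all iterations. We also determine when two matrices always produce equal residual norms.

In §3 this is applied to shifts, and to the scaled Jordan block of [7].

In §4 we prove the main result, the exact comparison constant for commuting normal matrices in every iteration. It is used to compare definite with indefinite matrices, and to bound the effect of perturbing the roots of unity.

In §5 the result is turned into a statement about polynomials and extended to diagonalizable matrices.

Three lemmas are deferred to the Appendix in §6.

### 1.2. Notation.

Throughout, $A$ and $B$ are non-singular complex matrices of order $n\ge2$, and $\|\cdot\|$ denotes the two-norm. Arithmetic is exact, the initial guess is zero, and there are no restarts. We write $Y^*$ and $Y^\dagger$ for the conjugate transpose and the Moore-Penrose inverse of $Y$, and $Y_S$ for the submatrix formed by the rows with indices in $S$.

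Let $\mathcal P_i$ be the set of complex polynomials $p$ of degree at most $i$ with $p(0)=1$. The minimal residual norm and the Krylov matrix are

$$r_i(A,b)\equiv\min_{p\in\mathcal P_i}\|p(A)b\|,\qquad K_i(A,b)\equiv\begin{pmatrix}b&Ab&\dots&A^{i-1}b\end{pmatrix},\qquad i\ge1.$$

Since $A$ is non-singular, $r_i(A,b)>0$ exactly when $K_{i+1}(A,b)$ has full column rank. Multiplying $A$ by a non-zero scalar leaves $r_i(A,b)$ unchanged.

The *comparison constant* $C_i$ is the smallest number $C\ge0$ such that

$$r_i(B,b)\le C\,r_i(A,b)\qquad\text{for all } b\in\mathbb C^n .$$

If there is no such number then $C_i\equiv\infty$. We say that $B$ is *never slower* than $A$ if $C_i\le1$ for all $i\ge1$.

## 2. The First Iteration Decides Which Matrix Is Faster.

We show that $C_1$ controls all other comparison constants. Neither normality nor commutativity is assumed.

For $b\neq0$ let $d_A(b)\equiv\min_\alpha\|Ab-\alpha b\|$. If $\theta$ is the angle between the lines spanned by $b$ and $Ab$, then $r_1(A,b)=\|b\|\sin\theta$ and $d_A(b)=\|Ab\|\sin\theta$. Hence

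$$r_1(A,b)=\frac{\|b\|}{\|Ab\|}\,d_A(b),\qquad r_1(A,b)^2=\|b\|^2-\frac{|b^*Ab|^2}{\|Ab\|^2}.\tag{2.1}$$

**THEOREM 2.1.**

1. *If $AB=BA$, and $C_i$ and $C_l$ are finite, then $C_{i+l}\le C_iC_l$.*
2. *The constant $C_1$ is finite if and only if $B$ is a polynomial in $A$. In this case $C_i\le C_1^{\,i}$ for all $i\ge1$.*

*Proof.* Let $p\in\mathcal P_{i+l}$ be optimal for $A$ and $b$. Factor $p=p_1p_2$ with $p_1\in\mathcal P_i$ and $p_2\in\mathcal P_l$. Let $q\in\mathcal P_i$ be optimal for the matrix $B$ and the vector $p_2(A)b$. Then

$$\|q(B)p_2(A)b\|\le C_i\,r_i(A,p_2(A)b)\le C_i\,\|p_1(A)p_2(A)b\|=C_i\,r_{i+l}(A,b).$$

Now use the vector $q(B)b$ as a right-hand side,

$$r_{i+l}(B,b)\le r_l(B,q(B)b)\le C_l\,r_l(A,q(B)b)\le C_l\,\|p_2(A)q(B)b\|.$$

Since $p_2(A)$ and $q(B)$ commute, the first assertion follows.

By (2.1), $d_A(b)/\|A\|\le r_1(A,b)\le\|A^{-1}\|\,d_A(b)$, and similarly for $B$. Thus $C_1$ is finite exactly when $d_B$ is bounded by a multiple of $d_A$. By Lemma 6.1 this happens exactly when $B$ is a polynomial in $A$. Then $A$ and $B$ commute, and the first assertion gives $C_i\le C_1^{\,i}$. □

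For instance, let $B=AP^{-1}$ arise from right preconditioning. Unless $P^{-1}$ is a polynomial in $A$, there are right-hand sides for which preconditioning increases the first residual norm by an arbitrarily large factor.

Theorem 2.1 and (2.1) reduce the comparison of entire convergence curves to one inequality between angles.

**COROLLARY 2.2.** *The matrix $B$ is never slower than $A$ if and only if*

$$\frac{|b^*Bb|}{\|Bb\|}\ge\frac{|b^*Ab|}{\|Ab\|}\qquad\text{for all non-zero } b\in\mathbb C^n.$$

Complex vectors must be admitted here even if both matrices are real.

**EXAMPLE 1.** Let $A$ be real and skew-symmetric of order 4 with $A^2=-I$, and let $B=\operatorname{diag}(1,2,3,4)$. For real $b$ we have $b^*Ab=0$, so the inequality in Corollary 2.2 holds. Yet $r_2(A,b)=0<r_2(B,b)$ when $b$ is the vector of all ones.

For one right-hand side, matrices with arbitrary non-zero eigenvalues can share a convergence curve [5]. For all right-hand sides together, only the obvious coincidences remain.

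**THEOREM 2.3.** *The equality $r_1(B,b)=r_1(A,b)$ holds for all $b\in\mathbb C^n$ if and only if, for some scalar $c$, either $B=cA$, or $A$ is normal and $B=cA^*$. In this case the residual norms agree in all iterations.*

*Proof.* If $A$ is normal then $\|\bar p(A^*)b\|=\|p(A)b\|$, where $\bar p$ has the conjugate coefficients of $p$. This proves sufficiency and the last statement.

Conversely, (2.1) gives a polynomial identity in $b$ and $\bar b$, which remains valid for independent variables $x$ and $y$,

$$(y^TAx)\,(y^TA^*x)\,(y^TB^*Bx)=(y^TBx)\,(y^TB^*x)\,(y^TA^*Ax).$$

A bilinear form of rank at least two is an irreducible polynomial. By unique factorization, $A$ is a multiple of $B$, $B^*$ or $A^*A$. In the first case we are done. In the second, cancellation shows that $AA^*$ is a multiple of $A^*A$, and comparing traces shows that $A$ is normal. In the third, $A$ is a multiple of $I$. Then $r_1(B,b)=0$ for all $b$, so $B$ is a multiple of $I$ too. □

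## 3. Less Non-Normality Does Not Always Help.

We compute $C_1$ for a shift. This tells us when reducing the departure from normality of a Jordan block is harmless for every right-hand side.

**THEOREM 3.1.** *Let $B=A+\sigma I$, where $A$ is not a multiple of $I$. Then $C_1=\|AB^{-1}\|$. If $\sigma>0$, then $B$ is never slower than $A$ if and only if $A+A^*+\sigma I$ is positive semi-definite.*

*Proof.* A shift does not change $d_A(b)$. If $b$ is an eigenvector then both residual norms vanish. The remaining non-zero vectors are dense, and for them (2.1) gives

$$\frac{r_1(B,b)}{r_1(A,b)}=\frac{\|Ab\|}{\|Bb\|}.$$

The supremum is $\|AB^{-1}\|$. For $\sigma>0$ we have $\|Bb\|^2-\|Ab\|^2=\sigma\,b^*(A+A^*+\sigma I)b$. Now apply Theorem 2.1. □

Sufficiency in the case of positive definite $A+A^*$ follows already from [3].

Let $N$ be the matrix of order $n$ with ones on the superdiagonal and zeros elsewhere. The scaled Jordan block $J(\eta)\equiv\lambda I+\eta N$ has two-norm departure from normality $|\eta|$. When $b$ is the last column of $I$, its residual norms increase with $|\eta/\lambda|$ [7, Theorem 3.3].

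**COROLLARY 3.2.** *Let $\lambda\ne0$, $\eta\neq0$ and $0<t<1$. Then $J(t\eta)$ is never slower than $J(\eta)$ if and only if*

$$\left|\frac\eta\lambda\right|\cos\frac\pi{n+1}\le\frac{1+t}{2t}.$$

*Proof.* Let $\tau\equiv\eta/\lambda$. Up to scalar factors, $J(\eta)$ equals $A\equiv I+\tau N$, and $J(t\eta)$ equals $A+\sigma I$ with $\sigma\equiv1/t-1$. The smallest eigenvalue of $A+A^*+\sigma I$ is $1+1/t-2|\tau|\cos(\pi/(n+1))$. Apply Theorem 3.1. □

Therefore every reduction of $|\eta|$ is harmless precisely when $|\eta|\cos(\pi/(n+1))\le|\lambda|$. As $n$ grows, this threshold approaches $|\eta|=|\lambda|$, the point from which [7] calls the matrix highly non-normal. Beyond the threshold, a slight reduction of the non-normality increases the first residual norm for some right-hand side.

## 4. Normal Matrices.

We determine $C_i$ for commuting normal matrices in every iteration. It can be far smaller than $C_1^{\,i}$.

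Let

$$A=Q\Lambda Q^*,\qquad B=QMQ^*,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad M=\operatorname{diag}(\mu_1,\dots,\mu_n),\tag{4.1}$$

where $Q$ is unitary. For a set $S$ of $i+1$ indices and $j\in S$, the products of relative eigenvalue separations from [7] are

$$\gamma_A(S,j)\equiv\prod_{l\in S,\,l\ne j}\frac{|\lambda_l-\lambda_j|}{|\lambda_l|},\qquad \gamma_B(S,j)\equiv\prod_{l\in S,\,l\ne j}\frac{|\mu_l-\mu_j|}{|\mu_l|}.$$

Call $S$ *admissible* if the $\mu_l$, $l\in S$, are distinct. For admissible $S$ define

$$R(S,j)\equiv\frac{\gamma_B(S,j)}{\gamma_A(S,j)},\qquad \Gamma_i\equiv\max\{R(S,j):\ S\text{ admissible},\ |S|=i+1,\ j\in S\}.$$

A zero denominator gives the value $\infty$. Thus $\Gamma_i$ is finite exactly when the $\lambda_l$ are distinct on every admissible set of size $i+1$. If there is no such set then $\Gamma_i\equiv0$.

**THEOREM 4.1.** *Let $A$ and $B$ be as in (4.1). Then $C_i=\Gamma_i$ for all $i\ge1$.*

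*Proof.* Lemma 6.2 gives $C_i\ge\Gamma_i$. For the opposite inequality assume that $\Gamma_i$ is finite, and fix $b$ with $r_i(B,b)>0$. By unitary invariance we may take $Q=I$. Denote the elements of $b$ by $\beta_l$.

First we compare individual minors. For index sets with $|S|=i+1$ and $|T|=i$ let

$$a_S\equiv|\det K_{i+1}(A,b)_S|^2,\qquad c_T\equiv|\det\,(AK_i(A,b))_T|^2,$$

and let $a'_S$ and $c'_T$ be the corresponding quantities for $B$. The submatrices are row-scaled Vandermonde matrices, so

$$a_S=\prod_{l\in S}|\beta_l|^2\prod_{l,m\in S,\ l<m}|\lambda_l-\lambda_m|^2,\qquad c_T=\prod_{l\in T}|\beta_l\lambda_l|^2\prod_{l,m\in T,\ l<m}|\lambda_l-\lambda_m|^2 .$$

Consequently, for every $j\in S$,

$$a_S=|\beta_j|^2\,\gamma_A(S,j)^2\,c_{S\setminus\{j\}},\qquad a'_S=|\beta_j|^2\,\gamma_B(S,j)^2\,c'_{S\setminus\{j\}}.\tag{4.2}$$

Put $s_T\equiv c'_T/c_T$ if $c_T>0$, and $s_T\equiv0$ otherwise. For an index set $U$ with at least $i$ elements define

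$$F(U)\equiv\min\{s_T:\ T\subseteq U,\ |T|=i\},$$

and for smaller sets let $F(U)\equiv\max_Ts_T$. Then $F$ does not increase when $U$ is enlarged.

Suppose $a'_S>0$. Then $S$ is admissible and $\beta_l\ne0$ on $S$. Since $\Gamma_i$ is finite, the $\lambda_l$ are distinct on $S$. Hence $a_S$ and all $c_{S\setminus\{j\}}$ are positive, and (4.2) gives

$$a'_S=R(S,j)^2\,s_{S\setminus\{j\}}\,a_S\qquad\text{for every } j\in S.\tag{4.3}$$

Choosing the $j$ with the smallest $s_{S\setminus\{j\}}$ yields

$$a'_S\le\Gamma_i^2\,F(S)\,a_S.\tag{4.4}$$

This also holds when $a'_S=0$.

Next we sum over all minors. Because $r_i(B,b)>0$, some $a'_S$ is positive, and then so is $a_S$. Thus both Krylov matrices with $i+1$ columns have full column rank. Denote by $a$, $c$, $a'$, $c'$ the sums of all $a_S$, $c_T$, $a'_S$, $c'_T$. By the Cauchy-Binet formula these sums are Gram determinants. The squared distance from $b$ to the range of $AK_i(A,b)$ is a quotient of Gram determinants, so, as in [1, 13],

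$$r_i(A,b)^2=a/c,\qquad r_i(B,b)^2=a'/c'.$$

The range of $AK_i(A,b)$ is contained in the range of $K_{i+1}(A,b)$. Lemma 6.3, applied to these two subspaces, gives

$$\sum_SF(S)\,\frac{a_S}{a}\le\sum_TF(T)\,\frac{c_T}{c}=\sum_T\frac{s_Tc_T}{c}\le\frac{c'}{c}.$$

Together with (4.4) this implies $a'\le\Gamma_i^2\,a\,c'/c$, which is $r_i(B,b)^2\le\Gamma_i^2\,r_i(A,b)^2$. □

Thus only $i+1$ eigenvalues matter for the extreme quotient, however large $n$ is. The proof of Lemma 6.2 shows that this quotient is approached by right-hand sides with $i$ large eigenvector components and one small one.

Applying Theorem 4.1 also with the roles of $A$ and $B$ exchanged gives a two-sided bound.

**COROLLARY 4.2.** *Let $A$ and $B$ be as in (4.1), each with $n$ distinct eigenvalues, and let*

$$g_{jl}\equiv\frac{|\mu_l-\mu_j|/|\mu_l|}{|\lambda_l-\lambda_j|/|\lambda_l|},\qquad l\neq j.$$

*Then for $1\le i\le n-1$ and all $b$,*

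$$\Big(\min_{j,T}\prod_{l\in T}g_{jl}\Big)\,r_i(A,b)\le r_i(B,b)\le\Big(\max_{j,T}\prod_{l\in T}g_{jl}\Big)\,r_i(A,b),$$

*where $T$ ranges over the sets of $i$ indices different from $j$. Both constants are best possible.*

The constants for all iterations can be computed by sorting, for each $j$, the numbers $g_{jl}$. No search over subsets is needed.

The next result makes precise that relative eigenvalue separations govern convergence.

**COROLLARY 4.3.** *Let $A=Q\Lambda Q^*$ be normal, and let $B$ be any non-singular matrix. Then $B$ is never slower than $A$ if and only if $B=QMQ^*$ with $M$ diagonal and*

$$\frac{|\mu_l-\mu_j|}{|\mu_l|}\le\frac{|\lambda_l-\lambda_j|}{|\lambda_l|}\qquad\text{for all } j,l.\tag{4.5}$$

*Proof.* If (4.5) holds then $\Gamma_i\le1$ for all $i$. Conversely, if $C_1\le1$ then $B$ is a polynomial in $A$ by Theorem 2.1. So (4.1) holds, and $\Gamma_1\le1$ is (4.5). □

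**EXAMPLE 2.** Let $A$ be Hermitian positive-definite. Let $f$ be positive and non-decreasing on the spectrum, with $f(x)/x$ non-increasing. If $\lambda_j\le\lambda_l$ then $\lambda_j/\lambda_l\le f(\lambda_j)/f(\lambda_l)\le1$. This gives (4.5) for both orders of the indices. Hence $f(A)$ is never slower than $A$. In particular, $r_i(A^t,b)$ is a non-decreasing function of $t>0$ for every $b$ and $i$.

For commuting normal matrices, an advantage that holds for all right-hand sides in some iteration is never lost again.

**COROLLARY 4.4.** *Let $A$ and $B$ be as in (4.1). Then $C_{i+1}^{1/(i+1)}\le C_i^{1/i}$. In particular, $C_i\le1$ implies $C_l\le1$ for all $l\ge i$.*

*Proof.* Assume that $\Gamma_i$ is finite. Let $S$ be admissible with $i+2$ elements, and $j\in S$. All its subsets of size $i+1$ are admissible, and

$$R(S,j)^i=\prod_{l\in S,\,l\neq j}R(S\setminus\{l\},j)\le\Gamma_i^{\,i+1}.\qquad\square$$

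### 4.1. Definite and Indefinite Matrices.

We compare a normal matrix $A$ with the positive-definite matrix $|A|\equiv(A^*A)^{1/2}$, which has the same singular values. This gives a precise form of the conjecture in [7, §5.3], and covers complex eigenvalues as well.

**COROLLARY 4.5.** *If $A$ is normal then $r_i(|A|,b)\le r_i(A,b)$ for all $b$ and $i$. The inequality is strict if $r_i(A,b)>0$ and $b$ has non-zero components in two eigenspaces whose eigenvalues have different arguments.*

*If $A$ is Hermitian with distinct $|\lambda_l|$, and $1\le i\le n-1$, then*

$$\sup_{r_i(A,b)>0}\frac{r_i(A,b)}{r_i(|A|,b)}=\max_{j,T}\prod_{l\in T,\ \lambda_l\lambda_j<0}\frac{|\lambda_l|+|\lambda_j|}{\big||\lambda_l|-|\lambda_j|\big|},$$

*where $T$ ranges over the sets of $i$ indices different from $j$.*

*Proof.* With $\mu_l=|\lambda_l|$, condition (4.5) is the triangle inequality. The last assertion is Corollary 4.2.

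For strictness we may assume $r_i(|A|,b)>0$, and we use the notation of the proof of Theorem 4.1. Take $S$ with $a'_S>0$. If all its eigenvalues have the same argument, choose an index $m$ with $\beta_m\ne0$ and another argument. Exchange $m$ for the member of $S$ whose eigenvalue has the same modulus, or for any member if there is none. So we may assume that $a'_S>0$ and that two arguments occur in $S$.

Then $R(S,j)<1$ for every $j\in S$, and (4.3) gives $a'_S<F(S)a_S$. For all other sets, (4.4) holds with 1 in place of $\Gamma_i$. Summation as before gives the strict inequality. □

The non-strict inequality can also be seen directly, by replacing the roots of the residual polynomial by their moduli. The exact size of the loss comes from Theorem 4.1.

**EXAMPLE 3.** For $A=\operatorname{diag}(1,-2,3,-4)$ the suprema in iterations 1, 2 and 3 are $7$, $35$ and $35$. Theorem 2.1 alone would give the bounds $7$, $49$ and $343$.

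### 4.2. Perturbed Roots of Unity.

When the eigenvalues are the roots of unity, GMRES can stagnate until the last iteration [7, Example 2]. We move each eigenvalue along the circle by a fraction of the spacing.

**COROLLARY 4.6.** *Let $A$ and $B$ be as in (4.1) with*

$$\lambda_l=e^{2\pi\sqrt{-1}\,l/n},\qquad\mu_l=e^{2\pi\sqrt{-1}\,(l+\delta_l)/n},\qquad-\delta\le\delta_l\le\delta<1/2.$$

*Then for all $b$ and $1\le i\le n-1$,*

$$\frac{r_i(A,b)}{c\,i^{2\delta}}\le r_i(B,b)\le c\,i^{2\delta}\,r_i(A,b),\qquad c\equiv e^{4\delta/(1-2\delta)}.$$

*With a constant that depends only on $\delta$, the exponent $2\delta$ cannot be lowered in either bound.*

*Proof.* Fix $j$. For $l\ne j$ let $m\in\{1,\dots,n-1\}$ be congruent to $l-j$ modulo $n$, and let $x\equiv\delta_l-\delta_j$. Then

$$\log g_{jl}=\log\frac{\sin(\pi(m+x)/n)}{\sin(\pi m/n)}=\int_0^x\frac\pi n\cot\frac{\pi(m+y)}{n}\,dy .$$

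Since $-1/(\pi-z)\le\cot z\le1/z$ on $(0,\pi)$, the integrand lies between $-1/(n-m-2\delta)$ and $1/(m-2\delta)$. From $-\delta-\delta_j\le x\le\delta-\delta_j$ follows

$$\log g_{jl}\le\frac{\delta-\delta_j}{m-2\delta}+\frac{\delta+\delta_j}{n-m-2\delta}.$$

The same bound, with the numerators interchanged, holds for $-\log g_{jl}$. Summing over $i$ different values of $m$ gives

$$\Big|\sum_{l\in T}\log g_{jl}\Big|\le2\delta\sum_{m=1}^i\frac1{m-2\delta}\le2\delta\Big(\frac2{1-2\delta}+\log i\Big).$$

Now apply Corollary 4.2.

For sharpness take $\delta_j=\mp\delta$, all other $\delta_l=\pm\delta$, and $T=\{j+1,\dots,j+i\}$. As $n\to\infty$, the product of the $g_{jl}$ tends to $\prod_{m=1}^i(1\pm2\delta/m)$, which is of order $i^{\pm2\delta}$. The constants in Corollary 4.2 are best possible, so the claim follows. □

Here the quotient of the residual norms can grow only as a power of $i$, uniformly in $n$ and $b$, although $C_1^{\,i}$ can grow exponentially.

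## 5. Diagonalizable Matrices.

We first show that the comparison in Theorem 4.1 can be realized by one polynomial for all right-hand sides. This extends it to non-normal matrices at the cost of a single condition number.

The quantity $\Gamma_i$ depends only on the pairs $(\lambda_l,\mu_l)$. It is therefore defined whenever

$$A=X\Lambda X^{-1},\qquad B=XMX^{-1}.\tag{5.1}$$

**THEOREM 5.1.** *If $\Gamma_i$ is finite, then for every $p\in\mathcal P_i$ there is a $q\in\mathcal P_i$ with*

$$|q(\mu_l)|\le\Gamma_i\,|p(\lambda_l)|,\qquad1\le l\le n.$$

*No smaller constant has this property.*

*Proof.* We use a minimax argument, of the kind that identifies worst-case and ideal GMRES for normal matrices [4, 9]. For weights $w_l\ge0$ with sum one let

$$\Phi(q,w)\equiv\sum_lw_l\left(|q(\mu_l)|^2-\Gamma_i^2\,|p(\lambda_l)|^2\right).$$

Theorem 4.1, applied to $\Lambda$, $M$ and the vector with elements $\sqrt{w_l}$, shows that $\min_q\Phi(q,w)\le0$ for each $w$. The function $\Phi$ is continuous, convex in $q$ and linear in $w$, and the weights form a compact convex set. By the minimax theorem [18], $\inf_q\max_w\Phi(q,w)\le0$.

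The infimum is attained, because the vector $(q(\mu_l))_l$ ranges over an affine subspace of $\mathbb C^n$ and $\max_w\Phi$ tends to infinity with its norm. A minimizer is the desired $q$. A smaller constant would imply $C_i<\Gamma_i$ for $\Lambda$ and $M$, contrary to Theorem 4.1. □

For $i=1$ this is a counterpart for relative distances of Kirszbraun's extension theorem [10]. If the map $\lambda_l\mapsto\mu_l$ satisfies (4.5), then any additional point $\zeta\neq0$ has an image $\zeta'\neq0$, possibly infinite, with $|1-\mu_l/\zeta'|\le|1-\lambda_l/\zeta|$ for all $l$.

**THEOREM 5.2.** *Let $A$ and $B$ be as in (5.1). Then for all $i\ge1$,*

$$\Gamma_i\le C_i\le\|X\|\,\|X^{-1}\|\,\Gamma_i .$$

*Proof.* The lower bound is Lemma 6.2. Let $\Gamma_i$ be finite, let $p$ be optimal for $A$ and $b$, and take $q$ from Theorem 5.1. Then $q(M)=E\,p(\Lambda)$ for a diagonal matrix $E$ with $\|E\|\le\Gamma_i$. Hence $q(B)b=XEX^{-1}p(A)b$, and the upper bound follows. □

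So among all pairs with the given eigenvalues, the normal pairs have the smallest comparison constant. The condition number in the upper bound cannot be reduced in general.

**EXAMPLE 4.** For $\kappa\ge1$ let

$$X=\begin{pmatrix}\kappa&\kappa\\1&-1\end{pmatrix},\qquad\Lambda=\begin{pmatrix}1&\\&-1/3\end{pmatrix},\qquad B=A+I .$$

Then $\|X\|\,\|X^{-1}\|=\kappa$ and $\Gamma_1=1/2$, while

$$AB^{-1}=\frac12\begin{pmatrix}0&\kappa\\1/\kappa&0\end{pmatrix}.$$

By Theorem 3.1, $C_1=\kappa/2$, which equals the upper bound. For $\kappa>2$, the matrix $B$ is slower than $A$ for some $b$ although all its relative eigenvalue separations are smaller.

## 6. Appendix.

We first characterize the matrices that inherit the approximate eigenvectors of $A$.

**LEMMA 6.1.** *There is a constant $c$ with $d_B(b)\le c\,d_A(b)$ for all $b\ne0$ if and only if $B$ is a polynomial in $A$.*

*Proof.* Let $B=f(A)$. The minimizer $\alpha$ in $d_A(b)$ is a Rayleigh quotient, so $|\alpha|\le\|A\|$. Write $f(z)-f(\alpha)=h_\alpha(z)(z-\alpha)$ with a polynomial $h_\alpha$. Then $d_B(b)\le\|h_\alpha(A)\|\,d_A(b)$, and $\|h_\alpha(A)\|$ is bounded for $|\alpha|\le\|A\|$.

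Conversely, assume the inequality. Let $v_1,\dots,v_m$ be a Jordan chain of $A$ for the eigenvalue $\lambda$. That is, $v_1\ne0$, $(A-\lambda I)v_1=0$, and $(A-\lambda I)v_s=v_{s-1}$ for $s\geq2$. For real $t$ put $b(t)\equiv\sum_{s=1}^mt^{s-1}v_s$. Then

$$Ab(t)-(\lambda+t)\,b(t)=-t^mv_m .$$

Hence $d_A(b(t))=O(t^m)$ as $t\to0$, and the same holds for $d_B(b(t))$. This means

$$Bb(t)=\phi(t)\,b(t)+O(t^m),\qquad\phi(t)\equiv\frac{b(t)^*Bb(t)}{b(t)^*b(t)}.$$

The function $\phi$ is rational and has no pole at zero. Denote its Taylor coefficients by $\phi_k$. Comparing powers of $t$ gives

$$Bv_s=\sum_{k=0}^{s-1}\phi_k\,v_{s-k}=\sum_{k=0}^{m-1}\phi_k\,(A-\lambda I)^kv_s,\qquad1\le s\le m.\tag{6.1}$$

Now fix a Jordan basis, and let $v_1,\dots,v_m$ be a longest chain for $\lambda$. Let $w_1,\dots,w_l$ be another chain of the basis for $\lambda$, with coefficients $\psi_k$. The vectors $v_s+w_s$, $1\le s\le l$, also form a chain, with coefficients $\chi_k$, say. Equation (6.1) for $s=l$ and the three chains gives

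$$\sum_{k<l}\chi_k\,(v_{l-k}+w_{l-k})=\sum_{k<l}\phi_k\,v_{l-k}+\sum_{k<l}\psi_k\,w_{l-k}.$$

By linear independence, $\phi_k=\chi_k=\psi_k$ for $k<l$. So one polynomial in $A$ represents $B$ on the whole generalized eigenspace of $\lambda$. Hermite interpolation at the distinct eigenvalues produces one polynomial for the whole space. □

Next we exhibit right-hand sides for which the quotient of the residual norms approaches $\Gamma_i$.

**LEMMA 6.2.** *If $A$ and $B$ are as in (5.1) then $C_i\ge\Gamma_i$.*

*Proof.* Let $S$ be admissible with $i+1$ elements, and let $j\in S$. Let $Z$ consist of the columns $x_l$ of $X$ with $l\in S$. For $\epsilon>0$ put

$$b_\epsilon\equiv\epsilon\,x_j+\sum_{l\in S,\,l\neq j}x_l .$$

Then $K_{i+1}(A,b_\epsilon)=ZDV$. Here $V$ is the square Vandermonde matrix with nodes $\lambda_l$, $l\in S$, and $D$ is the identity with the element belonging to $j$ replaced by $\epsilon$. The analogous factorization for $B$ shows that $r_i(B,b_\epsilon)>0$.

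If the $\lambda_l$ are not distinct on $S$, then $r_i(A,b_\epsilon)=0$ and $C_i=\infty$. Otherwise

$$K_{i+1}(A,b_\epsilon)^\dagger=V^{-1}D^{-1}Z^\dagger .$$

By [7, Theorem 2.1], the norm of the first row of this matrix is $1/r_i(A,b_\epsilon)$. By [7, Lemma 7.7], the element in the first row of $V^{-1}$ that belongs to $j$ has modulus $1/\gamma_A(S,j)$. If $z^*\neq0$ is the row of $Z^\dagger$ that belongs to $j$, it follows that

$$\lim_{\epsilon\to0}\frac{\epsilon}{r_i(A,b_\epsilon)}=\frac{\|z\|}{\gamma_A(S,j)}.$$

The same holds for $B$, with the same $z$. Hence $r_i(B,b_\epsilon)/r_i(A,b_\epsilon)\to R(S,j)$. □

The last lemma is due to Lyons, whose argument builds on one of Feder and Mihail [2]. We include a proof to keep the paper self-contained.

Let $H\subseteq\mathbb C^n$ be a subspace of dimension $k$, and let the columns of $Y$ be a basis of $H$. By the Cauchy-Binet formula,

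$$P_H(T)\equiv\frac{|\det Y_T|^2}{\det(Y^*Y)},\qquad|T|=k,$$

is a probability distribution on index sets. It does not depend on the basis. For $k=0$ it is concentrated on the empty set. We write $E_H$ for the expected value.

**LEMMA 6.3 (§6 IN [12]).** *Let $H\subseteq H'$ be subspaces of $\mathbb C^n$. If $F$ is a real function on the subsets of $\{1,\dots,n\}$ that does not increase when a set is enlarged, then $E_{H'}F\le E_HF$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $\pi_j$ and $\pi'_j$ be the probabilities under $P_H$ and $P_{H'}$ that the random set contains $j$. Take $Y$ with orthonormal columns, and let $y^*$ be its $j$th row. The Cauchy-Binet formula gives $1-\pi_j=\det(I-yy^*)=1-\|y\|^2$. So $\pi_j$ is the squared norm of the orthogonal projection of the $j$th coordinate vector onto $H$. Hence $\pi_j\le\pi'_j$.

If every $\pi'_j$ is 0 or 1, then $P_{H'}$ is concentrated on one set and $P_H$ on its subsets, and the assertion holds.

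Otherwise consider, under $P_{H'}$, the covariances of $F$ with the indicators of the events that the set contains $j$. They sum to zero because the size of the set is constant, and they vanish when $\pi'_j$ is 0 or 1. So there is a $j$ with $0<\pi'_j<1$ whose covariance is not positive. This means $u'\le v'$, where $u'$ and $v'$ are the conditional expectations of $F$ under $P_{H'}$ given that $j$ is present and absent, respectively. Define $u$ and $v$ in the same way for $P_H$. Since $\pi_j\le\pi_j'<1$, the number $v$ is defined; $u$ is needed only if $\pi_j>0$.

The conditional distributions are again of the same type. Given that $j$ is absent, the random set is distributed according to the subspace obtained from $H$ by deleting coordinate $j$. Given that $j$ is present, the remaining indices are distributed according to the subspace $\{h\in H:\ h_j=0\}$, regarded as a subspace of $\mathbb C^{n-1}$. To see the latter, choose a basis in which only one vector has a non-zero $j$th element, and expand $\det Y_T$ along row $j$.

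Both operations preserve the inclusion $H\subseteq H'$. The induction hypothesis gives $v'\le v$, and $u'\le u$ if $\pi_j>0$. Therefore

$$E_{H'}F=\pi'_ju'+(1-\pi'_j)v'\le\pi_ju'+(1-\pi_j)v'\le\pi_ju+(1-\pi_j)v=E_HF.\qquad\square$$
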